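# MERGING A SYSTEM OF PSEUDOMONOTONE VARIATIONAL INEQUALITIES INTO A SINGLE ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether finitely many pseudomonotone variational inequalities with a common solution can be replaced by one pseudomonotone variational inequality whose mapping is formed locally from the given ones. For continuous mappings in a real Hilbert space, we construct such a mapping from the data within any prescribed distance $r>0$. It is Hölder continuous with exponent $1/2$, and it treats the given mappings in a fixed order. For two or more mappings in dimension at least three, we prove three converse results. If the feasible set has an interior point, no rule can use only the germs of the mappings. If it contains a ball of radius greater than $\kappa r$, where $\kappa$ is an absolute constant, no rule confined to distance $r$ is symmetric. On the whole space, every such rule follows a fixed order of priority wherever the mappings have constant directions on a ball of radius greater than $r$.

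2020 *Mathematics Subject Classification.* 47H05, 47J20, 49J40, 91B14.

*Key words and phrases.* System of variational inequalities, bilevel problem, pseudomonotone mapping, merging rule, Arrow's theorem.

## 1. INTRODUCTION

Let $\mathbb H$ be a real Hilbert space, let $C\subset\mathbb H$ be nonempty, closed and convex, and put $I=\{1,\dots,N\}$. For $A:C\to\mathbb H$ write
$$\mathrm{SVIP}(A,C)=\{x\in C:\langle A(x),y-x\rangle\ge0\ \ \forall y\in C\}.$$
Dinh, Suleiman and Ali [11] studied the bilevel system
$$\text{find }x^*\in\Omega:=\bigcap_{i\in I}\mathrm{SVIP}(A_i,C)\ \text{ such that }\ \langle B(x^*),y-x^*\rangle\ge0\quad\forall y\in\Omega,\tag{1.1}$$
where the $A_i$ are pseudomonotone and $B$ is strongly monotone. Their method averages $N$ subgradient extragradient steps and extends the method of Anh [1] for $N=1$.

This suggests the reverse question. *Can the system be merged into one problem of the same kind?* We look for a pseudomonotone mapping $M$ with $\mathrm{SVIP}(M,C)=\Omega$.

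For gradients of convex functions with a common minimizer, $M=\sum_iA_i$ works. In general the sum is not pseudomonotone, even for mappings of the form $g_i(x)a^i$ tested in [11]; see Example 4.1. At the other extreme, one can always take
$$M(x)=\sum_{i\in I}\big(x-P_{S_i}(x)\big),\qquad S_i=\mathrm{SVIP}(A_i,C),\tag{1.2}$$
but this presupposes that each problem has been solved globally. We therefore ask how far from $x$ one must look in order to form $M(x)$, and call this distance the *range* of the rule. Range zero already allows any dependence on $x$, on the values $A_i(x)$ and on their derivatives. Our answer has four parts.

1. For continuous pseudomonotone mappings and every $r>0$, there is an explicit rule of range $r$. It produces a $1/2$-Hölder mapping (Theorem 3.3).
2. If $C=\mathbb H$ and $\dim\mathbb H\ge3$, every rule of finite range $r$ determines an ordering of $I$. Wherever the $A_i$ have constant directions on a ball of radius greater than $r$, the rule returns at the centre the first nonzero direction (Theorem 3.7).
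3. If $N\ge2$, $\dim\mathbb H\ge3$ and $C$ has an interior point, there is no rule of range zero (Theorem 3.8).
4. If $N\ge2$, $\dim\mathbb H\ge3$ and $C$ contains a ball of radius greater than $\kappa r$, there is no symmetric rule of range $r$. The constant $\kappa$ is absolute (Theorem 3.9).

The last three statements hold even if the rule has to handle only Lipschitz systems with a common solution and may produce discontinuous mappings.

Methods for common solutions, such as [7, 11], keep the mappings separate. The usual way to combine them is Pierra's product space [16], but generalized monotonicity of a product places strong restrictions on its factors [9]. The closest result on merging that we know is due to Boudou, Le Bars, Gupta and Bellet [4], who show that pointwise rules preserving the monotonicity of gradients must be affine. It does not cover pseudomonotone mappings or rules of positive range. Our construction solves auxiliary problems on small balls, a device known in optimization [6, 12]. The new ingredient is the way the radius is shared among the mappings.

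Theorem 3.7 is an analogue of Arrow's theorem [2], and its argument with decisive sets is Arrow's. Versions for convex and linear preferences are given in [13, 14], and nontransitive convex preferences are treated in [5]. Those results assume a Pareto axiom and independence of irrelevant alternatives. We assume neither, and derive substitutes from locality and pseudomonotonicity.

Section 2 fixes the definitions and tools. Section 3 gives the construction and then the three converse theorems. Section 4 contains two examples.

## 2. PRELIMINARIES

We write $D(x,\rho)$ for the closed ball with centre $x$ and radius $\rho$, $P_K$ for the metric projection onto a closed convex set $K$, and $\operatorname{cone}V$ for the set of nonnegative combinations of a finite set $V$. We put $\operatorname{dist}(x,\emptyset)=\infty$ and
$$\delta(x)=\sup\{\rho\ge0:D(x,\rho)\subset C\},\qquad x\in C.$$

**Definition 2.1.** A mapping $A$ is *monotone* if $\langle A(y)-A(x),y-x\rangle\ge0$ for all $x,y$ in its domain. It is *pseudomonotone* if, for all such $x,y$,
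$$\langle A(x),y-x\rangle\ge0\ \Longrightarrow\ \langle A(y),y-x\rangle\ge0 .$$

The product of a monotone mapping and a positive function is pseudomonotone.

**Definition 2.2.** A system $\mathbf A=(A_1,\dots,A_N)$ is *admissible* if each $A_i$ is Lipschitz continuous and pseudomonotone on $\mathbb H$, and $\Omega\ne\emptyset$. A *merging rule* on $C$ assigns to every admissible system a pseudomonotone mapping $R[\mathbf A]:C\to\mathbb H$ with $\mathrm{SVIP}(R[\mathbf A],C)=\Omega$.

(a) The rule has *range* $r\ge0$ if $R[\mathbf A](x)=R[\mathbf A'](x)$ whenever $\mathbf A=\mathbf A'$ on $D(x,t)$ for some $t>r$.

(b) The rule is *symmetric* if permuting $A_1,\dots,A_N$ does not change $R[\mathbf A]$.

The following two lemmas are known.

**Lemma 2.3** (see [8]). *Let $K\subset\mathbb H$ be nonempty, closed and convex, and let $A:K\to\mathbb H$ be continuous and pseudomonotone. Then $\mathrm{SVIP}(A,K)$ is closed and convex. It is nonempty if $K$ is bounded.*

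**Lemma 2.4** ([10, 15]). *Let $E$ be a Euclidean space.*

*(a) If $K\subset E$ is nonempty, compact and convex, every monotone mapping from a subset of $E$ into $K$ extends to a monotone mapping from $E$ into $K$.*

*(b) Every monotone mapping from $E$ into $E$ is continuous almost everywhere.*

Part (a) is the Debrunner–Flor theorem combined with Zorn's lemma. We use it in the following form.

**Lemma 2.5.** *Let $F$ be monotone on the union of finitely many disjoint balls $D(c_j,s_j)\subset\mathbb H$. Suppose that $F(z)=w_j+L_jz$ on the $j$-th ball, where $L_j$ is a bounded linear operator of finite rank. If $0<\varepsilon<\min_js_j$, there is a bounded, Lipschitz, monotone mapping on $\mathbb H$ that agrees with $F$ on every $D(c_j,s_j-\varepsilon)$.*

*Proof.* Take a finite-dimensional subspace $E$ containing all $c_j,w_j$ and the ranges of all $L_j,L_j^*$. On each ball, $F(z)=F(P_Ez)\in E$. By Lemma 2.4, the restriction of $F$ to $E$ extends to a bounded, measurable, monotone mapping on $E$. Convolve this extension with a smooth even probability density supported in the $\varepsilon$-ball of $E$. The result $\tilde F$ is bounded, Lipschitz and monotone. The convolution preserves affine mappings, so $\tilde F\circ P_E$ has the required properties. $\square$

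## 3. MAIN RESULTS

We first construct a merging rule of arbitrarily small positive range. Only the following assumption is needed.

**Condition A.** For each $i\in I$, the mapping $A_i:C\to\mathbb H$ is continuous and pseudomonotone.

For such a mapping $A$, a point $x\in C$ and $\rho\ge0$, let $Q_A(x,\rho)$ be the point of $\mathrm{SVIP}(A,C\cap D(x,\rho))$ nearest to $x$. It exists and is unique by Lemma 2.3.

**Algorithm 1** (Evaluation of the merged mapping at $x\in C$).

**Initialization:** Fix $r>0$ and put $\rho_1=r$.

**Step 1:** For $i=1,\dots,N$ in turn, compute
$$z_i=Q_{A_i}(x,\rho_i),\qquad u_i=x-z_i,\qquad \rho_{i+1}=\sqrt{\rho_i^2-\|u_i\|^2}.$$

**Step 2:** Return $M(x)=u_1+\dots+u_N$.

**Remark 3.1.** The value $M(x)$ depends only on the restrictions of the $A_i$ to $C\cap D(x,r)$. The steps share the budget $\sum_i\|u_i\|^2\le r^2$, and each mapping receives what its predecessors leave.

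**Lemma 3.2.** *Let $A:C\to\mathbb H$ be continuous and pseudomonotone. Put $S=\mathrm{SVIP}(A,C)$, $z=Q_A(x,\rho)$ and $z'=Q_A(x',\rho')$.*

*(a) If $\operatorname{dist}(x,S)\le\rho$, then $z=P_S(x)$. Otherwise $z\notin S$ and $\|x-z\|=\rho$.*

*(b) $\langle x-z,q-z\rangle\le0$ for every $q\in S$.*

*(c) $\min\{\langle x-z,z'-z\rangle,\ \langle x'-z',z-z'\rangle\}\le0$.*

*Proof.* Every point of $S\cap D(x,\rho)$ solves the problem on $C\cap D(x,\rho)$. Conversely, a solution of that problem lying in the open ball belongs to $S$, because $C$ is convex. This proves (a).

We claim that, if $z\notin S$ and $y\in C$, then
$$\langle x-z,y-z\rangle>0\ \Longrightarrow\ \langle A(z),y-z\rangle>0\ \Longrightarrow\ \langle A(y),z-y\rangle<0.\tag{3.1}$$
Under the first inequality, an initial part of the segment from $z$ to $y$ lies in $C\cap D(x,\rho)$. Hence $\langle A(z),y-z\rangle\ge0$. Since $z\notin S$, some $y_0\in C$ satisfies $\langle A(z),y_0-z\rangle<0$. The preceding observation also applies to $(1-\varepsilon)y+\varepsilon y_0$ for small $\varepsilon>0$, and this gives $\langle A(z),y-z\rangle>0$. The second implication follows from pseudomonotonicity.

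If $z\in S$, then $z=P_S(x)$ and (b) is the projection inequality. If $z\notin S$, (b) follows from (3.1) with $y=q$.

If $z$ or $z'$ lies in $S$, (c) follows from (b). Otherwise, suppose that both numbers in (c) are positive. Then (3.1) for $z$ gives $\langle A(z'),z-z'\rangle<0$, while (3.1) for $z'$ gives $\langle A(z'),z-z'\rangle>0$. This is impossible. $\square$

**Theorem 3.3.** *Assume Condition A, and let $M$ be given by Algorithm 1.*

*(a) $M$ is pseudomonotone on $C$. More precisely, for all $x,x'\in C$,*
$$\min\{\langle M(x),x'-x\rangle,\ \langle M(x'),x-x'\rangle\}\le-\frac1{2N}\|M(x)-M(x')\|^2.\tag{3.2}$$

*(b) $\|M(x)-M(x')\|^2\le2N^{3/2}r\,\|x-x'\|$ for all $x,x'\in C$.*

*(c) Put $\varphi(x)=\sum_i\operatorname{dist}(x,S_i)^2$. If $\inf_C\varphi<r^2$, then $\mathrm{SVIP}(M,C)=\operatorname{argmin}_C\varphi$. In particular, $\mathrm{SVIP}(M,C)=\Omega$ whenever $\Omega\neq\emptyset$.*

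*Proof.* Put $U=(u_1,\dots,u_N)\in\mathbb H^N$, so that $\|U\|\le r$. Let $k$ be the first index with $z_k\notin S_k$, and put $k=N+1$ if there is none. If $k\le N$, Lemma 3.2(a) gives $\|u_k\|=\rho_k$. In that case $\|U\|=r$ and $u_i=0$ for $i>k$.

Primes denote the same objects at $x'$. We show that, after interchanging $x$ and $x'$ if necessary,
$$\|U\|\ge\|U'\|\qquad\text{and}\qquad\sigma_i:=\langle u_i,z_i'-z_i\rangle\le0\quad\forall i\in I.\tag{3.3}$$

CASE 1: $k\ne k'$. Label the points so that $k<k'$. Then $\|U\|=r$. For $i\le k$ we have $z_i'\in S_i$, so $\sigma_i\le0$ by Lemma 3.2(b). For $i>k$ we have $\sigma_i=0$.

CASE 2: $k=k'\le N$. Both norms equal $r$. By Lemma 3.2(c), we can label the points so that $\sigma_k\le0$. The other indices are treated as in Case 1.

CASE 3: $k=k'=N+1$. By Lemma 3.2(b), all $\sigma_i$ are nonpositive under either labelling. Choose the one with $\|U\|\ge\|U'\|$.

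Since $x'-x=(z_i'-z_i)+(u_i'-u_i)$ for every $i$, (3.3) gives
$$\begin{aligned}\langle M(x),x'-x\rangle&=\sum_i\sigma_i+\tfrac12\big(\|U'\|^2-\|U\|^2-\|U-U'\|^2\big)\\&\le-\tfrac12\|U-U'\|^2.\end{aligned}\tag{3.4}$$
Together with $\|M(x)-M(x')\|^2\le N\|U-U'\|^2$, this proves (3.2).

Now let $x,x'$ be any points of $C$ with $\langle M(x),x'-x\rangle\ge0$. If $M(x)=M(x')$, then $\langle M(x'),x'-x\rangle\ge0$. Otherwise (3.2) forces $\langle M(x'),x-x'\rangle<0$. This proves (a). Part (b) follows from (3.2) and the bound $\|M\|\le\sqrt N\,r$.

For (c), Lemma 3.2(a) shows that $k=N+1$ exactly when $\varphi(x)\le r^2$. At such a point,
$$M(x)=\sum_i\big(x-P_{S_i}(x)\big)=\tfrac12\nabla\varphi(x).$$
As $\varphi$ is convex, such a point lies in $\mathrm{SVIP}(M,C)$ if and only if it minimizes $\varphi$ on $C$. If $\varphi(x)>r^2$, choose $x'\in C$ with $\varphi(x')<r^2$. Then $k<k'$ and $\|U'\|<r=\|U\|$. So (3.4) holds without interchange and gives $\langle M(x),x'-x\rangle<0$. Hence $x$ is neither a solution nor a minimizer. $\square$

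**Corollary 3.4.** *For every $r>0$, Algorithm 1 defines a merging rule of range $r$. If Condition A holds and $\Omega\ne\emptyset$, problem (1.1) has the same solutions as the bilevel variational inequality with upper-level mapping $B$ and the single lower-level mapping $M$.*

We turn to the converse results. For the rest of this section, $\dim\mathbb H\ge3$, the vectors $e_1,e_2,e_3$ are orthonormal, and $R$ is a merging rule of range $r\ge0$ on $C$.

A *profile* is a nonzero tuple $\mathbf a=(a^1,\dots,a^N)\in\mathbb H^N$, and its *support* is $\{i:a^i\ne0\}$. A profile or a finite set is *pointed* if some vector, called a *witness*, has positive inner product with all its nonzero members.

A system *has profile $\mathbf a$ at $x$* if, for some $t>r$,
$$A_i(z)=g_i(z)a^i\quad\text{for }z\in D(x,t),\ i\in I,\qquad\text{where }\inf_{D(x,t)}g_i>0 .$$
Let $\Phi(x,\mathbf a)$ be the set of values $R[\mathbf A](x)$ over all admissible systems with profile $\mathbf a$ at $x$. An interior point of $C$ solves a variational inequality exactly when it is a zero of the mapping. Therefore
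$$0\notin\Phi(x,\mathbf a)\quad\text{for }x\in\operatorname{int}C.\tag{3.5}$$
Finally, a point $p$ is *below* $(x,\mathbf a)$ if $\langle a^i,x-p\rangle>r\|a^i\|$ for every $i$ in the support of $\mathbf a$.

**Lemma 3.5.** *Let $x,y,p\in C$, and let $p$ be below $(x,\mathbf a)$.*

*(a) The set $\Phi(x,\mathbf a)$ is nonempty, and $\langle u,x-p\rangle\ge0$ for all $u\in\Phi(x,\mathbf a)$.*

*(b) Suppose that $p$ is also below $(y,\mathbf b)$, and that each $i\in I$ satisfies at least one of*
$$\langle a^i,x-y\rangle>2r\|a^i\|,\qquad\langle b^i,y-x\rangle>2r\|b^i\|,\qquad a^i=b^i=0.\tag{3.6}$$
*Then $\langle u,y-x\rangle\ge0$ implies $\langle v,y-x\rangle\ge0$ for all $u\in\Phi(x,\mathbf a)$ and $v\in\Phi(y,\mathbf b)$.*

*Proof.* We begin with (b). Let $u=R[\mathbf A](x)$ and $v=R[\mathbf A'](y)$, where $\mathbf A$ and $\mathbf A'$ have the respective profiles. The hypotheses give $\|x-y\|>2r$, $\|x-p\|>r$ and $\|y-p\|>r$. For small $\varepsilon>0$, the balls
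$$D_x=D(x,r+2\varepsilon),\qquad D_y=D(y,r+2\varepsilon),\qquad D_p=D(p,2\varepsilon)$$
are disjoint, and the two systems have their profile forms on $D_x$ and $D_y$. Decreasing $\varepsilon$, we also have
$$\langle a^i,x'-p'\rangle\ge0,\qquad\langle b^i,y'-p'\rangle\ge0\qquad(x'\in D_x,\ y'\in D_y,\ p'\in D_p,\ i\in I).$$

Suppose that $i$ satisfies the first alternative in (3.6). For small $\varepsilon$, the numbers $\langle a^i,x'-y'\rangle$ have a positive lower bound. Hence, for large $\lambda>0$, the mapping equal to $\lambda a^i$ on $D_x$, to $b^i$ on $D_y$ and to $0$ on $D_p$ is monotone. Under the second alternative we scale $b^i$ instead. Under the third we take the zero mapping.

Lemma 2.5 now gives a bounded, Lipschitz, monotone mapping $F_i$ with $F_i(p)=0$. It equals a constant positive multiple of $a^i$ on $D(x,r+\varepsilon)$ and of $b^i$ on $D(y,r+\varepsilon)$. On the union of these two balls there is a Lipschitz function $\theta_i$, bounded between positive constants, such that $\theta_iF_i=A_i$ on the first ball and $\theta_iF_i=A_i'$ on the second. Extend $\theta_i$ to a Lipschitz function on $\mathbb H$ with the same bounds.

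The system $(\theta_iF_i)_{i\in I}$ is admissible, because $p$ is a common zero. Its merged mapping is pseudomonotone and equals $u$ at $x$ and $v$ at $y$. This proves (b).

For (a), make the same construction without $D_y$. The system $(F_i)_{i\in I}$ shows that $\Phi(x,\mathbf a)\neq\emptyset$. Given $u$, the merged mapping of $(\theta_iF_i)_{i\in I}$ equals $u$ at $x$ and has $p$ as a solution. Pseudomonotonicity gives $\langle u,x-p\rangle\ge0$. $\square$

The next lemma compares two profiles at the same point by carrying a sign around a triangle.

**Lemma 3.6.** *Let $\{a,a'\}$ and $\{e,f\}$ be linearly independent pairs with $\langle a',e\rangle<0$. Let $w\notin\operatorname{span}\{a,a'\}$ be orthogonal to $e$ and $f$, and let $V$ be a finite pointed set of nonzero vectors. There is a constant $\kappa_0$, depending only on the inner products among these vectors, with the following property.*

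*Let $\delta(x)>\kappa_0r$ and $T\subset J\subset I$. Let $\mathbf a,\mathbf b$ be profiles with support $J$ such that*
$$a^i=a\ \ (i\in T),\qquad a^i=a'\ \ (i\in J\setminus T),\qquad b^i\in V\ \ (i\in J),\qquad\langle b^i,f\rangle>0\ \ (i\in T).$$
*Then $\langle u,e\rangle\ge0$ implies $\langle v,f\rangle\ge0$ for all $u\in\Phi(x,\mathbf a)$ and $v\in\Phi(x,\mathbf b)$.*

*Proof.* All auxiliary vectors are chosen in the span of the given ones. The witnesses of $V$ form an open set, so one of them, $m_3$, is not orthogonal to $w$. Changing the sign of $w$ if necessary, assume $\langle w,m_3\rangle>0$. The linearly independent set $\{a,a',w\}$ has a witness $m_1$. Put $m_2=w$ and
$$h_1=e,\qquad h_2=-e-f,\qquad h_3=f.$$
For $j=1,2$ the vectors $h_j,h_{j+1}$ are independent, so there are $c_j,c_j'$ with
$$\langle c_j,h_j\rangle=1,\quad\langle c_j,h_{j+1}\rangle=2,\quad\langle c_j',h_j\rangle=-2,\quad\langle c_j',h_{j+1}\rangle=-1.\tag{3.7}$$
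Add a large multiple of $w$ to these four vectors. This preserves (3.7) and makes their inner products with $m_1,m_2,m_3$ positive.

For $j=1,2$, let $\mathbf c_j$ be the profile equal to $c_j$ on $T$, to $c_j'$ on $J\setminus T$ and to $0$ elsewhere. Put $\mathbf c_0=\mathbf a$ and $\mathbf c_3=\mathbf b$. For $j=1,2,3$, the vector $m_j$ is a witness of both $\mathbf c_{j-1}$ and $\mathbf c_j$, and
$$\langle c_j^i,h_j\rangle>0\ \ (i\in T),\qquad\langle c_{j-1}^i,h_j\rangle<0\ \ (i\in J\setminus T).\tag{3.8}$$
For $s,t>0$ define
$$x_0=x_3=x,\qquad x_1=x+te,\qquad x_2=x-tf,$$
$$p_j=x-ts\,m_j\ \ (j=1,2,3),\qquad q_j=x_j-t(h_{j+1}-h_j)\ \ (j=1,2).$$
Then $x_j-x_{j-1}=th_j$. Fix $s$ so large that $\langle c,x_l-p_j\rangle>0$ whenever $l\in\{j-1,j\}$ and $c$ is a nonzero entry of $\mathbf c_l$. These numbers are proportional to $t$, and the entries come from a fixed finite set. So $s$ can be chosen to depend only on the given vectors.

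By this choice, (3.7) and (3.8), there is a constant $\kappa_1$ such that the following hold for $t>\kappa_1r$:

- $p_j$ is below $(x_{j-1},\mathbf c_{j-1})$ and $(x_j,\mathbf c_j)$, for $j=1,2,3$;
- these two pairs satisfy (3.6);
- $q_j$ is below $(x_j,\mathbf c_j)$, for $j=1,2$.

All the points lie within distance $\kappa_2t$ of $x$, where $\kappa_2$, like $\kappa_1$, depends only on the given vectors. Put $\kappa_0=\kappa_1\kappa_2$. Since $\delta(x)>\kappa_0r$, we can choose $t>\kappa_1r$ so that all the points belong to $C$.

Put $v_0=u$ and $v_3=v$. By Lemma 3.5(a), we can choose $v_j\in\Phi(x_j,\mathbf c_j)$ for $j=1,2$. Lemma 3.5(b) gives
$$\langle v_{j-1},h_j\rangle\ge0\ \Longrightarrow\ \langle v_j,h_j\rangle\ge0\qquad(j=1,2,3).$$
Lemma 3.5(a), applied with $q_j$, gives $\langle v_j,h_{j+1}\rangle\ge\langle v_j,h_j\rangle$ for $j=1,2$. Starting from $\langle v_0,h_1\rangle\ge0$, we reach $\langle v_3,h_3\rangle\ge0$. $\square$

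**Theorem 3.7.** *Let $\dim\mathbb H\ge3$, and let $R$ be a merging rule of range $r$ on $C$. Suppose that $C=\mathbb H$ or $r=0$. Then $I$ has an ordering with the following property. Whenever an admissible system $\mathbf A$ has profile $\mathbf a$ at a point $x\in\operatorname{int}C$, the vector $R[\mathbf A](x)$ is a positive multiple of the first nonzero entry of $\mathbf a$.*

*Proof.* We may assume that $\operatorname{int}C\neq\emptyset$. Under either hypothesis, every $x\in\operatorname{int}C$ satisfies $\delta(x)>\kappa_0r$ for all $\kappa_0$.

Only pointed profiles occur at such a point. Indeed, if $p\in\Omega$, pseudomonotonicity gives $\langle a^i,z-p\rangle\ge0$ for all $z$ near $x$, so $x-p$ is a witness.

Conversely, let $m$ be a witness of $\mathbf a$. For suitable $t>0$, the point $x-tm$ lies in $C$ and is below $(x,\mathbf a)$. By Lemma 3.5(a), $\Phi(x,\mathbf a)$ is nonempty and its elements have nonnegative inner product with $m$. The witnesses are dense in the dual cone of $\operatorname{cone}\{a^i:i\in I\}$. With (3.5), this gives
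$$\emptyset\ne\Phi(x,\mathbf a)\subset\operatorname{cone}\{a^i:i\in I\}\setminus\{0\}.\tag{3.9}$$

Fix $x\in\operatorname{int}C$ and a nonempty $J\subset I$. Call $T\subset J$ *decisive* if $\Phi(x,\mathbf b)\subset\operatorname{cone}\{b^i:i\in T\}$ for every pointed profile $\mathbf b$ with support $J$. By (3.9), $J$ is decisive and $\emptyset$ is not.

*Step 1. If $\emptyset\ne T\subsetneq J$, then $T$ or $J\setminus T$ is decisive.*

Take orthonormal vectors $a,a'$. Let $\mathbf a$ equal $a$ on $T$, $a'$ on $J\setminus T$ and $0$ elsewhere, and choose $u\in\Phi(x,\mathbf a)$. By (3.9), $u=\lambda a+\mu a'$ with $\lambda,\mu\ge0$ not both zero. Interchanging the two blocks if necessary, assume $\lambda>0$. For small $\eta>0$, the vector $e=a-\eta a'$ satisfies
$$\langle a',e\rangle<0<\langle u,e\rangle.\tag{3.10}$$

Suppose that $T$ is not decisive. Then there are a pointed profile $\mathbf b$ with support $J$ and a vector $v\in\Phi(x,\mathbf b)$ outside $\operatorname{cone}\{b^i:i\in T\}$. Separate $v$ from this cone, and add a small multiple of a witness of $\mathbf b$ to the separating vector. We obtain $f$ with
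$$\langle v,f\rangle<0<\langle b^i,f\rangle\qquad(i\in T).\tag{3.11}$$

Conditions (3.10) and (3.11) survive small perturbations, so we may assume that $e,f$ are independent. Choose $w_0\ne0$ orthogonal to both, and choose $w\notin\operatorname{span}\{a,a'\}$ close to $w_0$. Replace $e,f$ by their projections onto $w^\perp$. They remain independent and still satisfy (3.10) and (3.11). Lemma 3.6 now gives $\langle v,f\rangle\ge0$, a contradiction.

*Step 2. Exactly one singleton is decisive.*

Let $T$ be a minimal decisive set. Suppose that it splits into nonempty disjoint sets $T_1,T_2$, and put $T_3=J\setminus T$. By Step 1, the three sets $J\setminus T_j$ are decisive. Put $b^i=e_j$ for $i\in T_j$, and $b^i=0$ outside $J$. Every element of $\Phi(x,\mathbf b)$ then lies in
$$\bigcap_{j=1}^3\operatorname{cone}\{e_l:l\ne j\}=\{0\},$$
contrary to (3.9). So $T$ is a singleton, whose element we denote by $d(x,J)$. Two different singletons cannot both be decisive, since we may assign independent vectors to them.

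*Step 3. The indices $d(x,J)$ come from one ordering.*

Let $x,y\in\operatorname{int}C$ with $\|x-y\|>3r$, and suppose that $d=d(x,J)\in J'\subset J$. We show that $d(y,J')=d$. Put $e=y-x$. For a nonzero $w\perp e$, let $a^d=w+e$, let $a^i=w-e$ for $i\in J\setminus\{d\}$, and let $a^i=0$ elsewhere. Obtain $\mathbf b$ from $\mathbf a$ by replacing the entries outside $J'$ with $0$.

If $C=\mathbb H$, take $\|w\|=\|e\|$ and $p=x-sw$ with $s$ large. If $r=0$, take $p\in C\setminus\{x\}$ with $x-p\perp e$, and $w=s(x-p)$ with $s$ large. In both cases $p$ is below $(x,\mathbf a)$ and $(y,\mathbf b)$, and (3.6) holds.

The elements of $\Phi(x,\mathbf a)$ are positive multiples of $w+e$. By Lemma 3.5(b), each $v\in\Phi(y,\mathbf b)$ satisfies $\langle v,e\rangle\ge0$. So $v$ is not a positive multiple of $w-e$, and therefore $d(y,J')=d$.

Taking $J'=J$ and passing through a third point, we see that $d(x,J)=d(J)$ does not depend on $x$. Order $I$ by $d_1=d(I)$, $d_2=d(I\setminus\{d_1\})$, and so on. If $d_j$ is the first element of a set $J$, then $d_j\in J\subset I\setminus\{d_1,\dots,d_{j-1}\}$. Hence $d(J)=d_j$. $\square$

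**Theorem 3.8.** *If $N\ge2$, $\dim\mathbb H\ge3$ and $\operatorname{int}C\ne\emptyset$, there is no merging rule of range zero on $C$.*

*Proof.* Suppose that $R$ is such a rule. After a translation and a dilation, assume $D(0,3)\subset C$. Renumber the mappings so that $1$ comes first in the ordering of Theorem 3.7. Define
$$A_1(z)=Gz:=\langle z,e_1\rangle e_2-\langle z,e_2\rangle e_1,\qquad A_i(z)=\langle z,e_3\rangle e_3\quad(i\ge2).$$
These linear mappings are monotone and vanish at $0$, so the system is admissible. Put $M=R[\mathbf A]$.

Fix $y$ with $\|y-e_3\|<\frac12$ and $Gy\ne0$. Let $\|f\|<\frac12$ and $\langle Gy,f\rangle>0$. Put $z=y-f$, and let $p$ be the projection of $y-2f$ onto $e_3^\perp$. The points $y,z,p$ lie in $\operatorname{int}C$, and $\langle z,e_3\rangle>0$. Since $Gy\perp e_3$,
$$\langle Gy,y-z\rangle=\langle Gy,z-p\rangle=\langle Gy,f\rangle>0 .$$

Consider the mapping equal to $G$ near $y$, to the constant $\frac12Gy$ near $z$, and to $0$ near $p$. Each piece is monotone, and the monotonicity inequalities between the three centres are strict. So the mapping is monotone on the union of three small balls. Lemma 2.5 gives a Lipschitz monotone mapping $\tilde A_1$ that agrees with it near $y$, $z$ and $p$.

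The system $(\tilde A_1,A_2,\dots,A_N)$ has the common zero $p$, and it has profile $(Gy,e_3,\dots,e_3)$ at $z$. By Theorem 3.7, its merged value at $z$ is a positive multiple of $Gy$. Its merged value at $y$ is $M(y)$, because the range is zero. Pseudomonotonicity therefore gives $\langle M(y),f\rangle\ge0$.

By continuity in $f$, this inequality persists when $\|f\|<\frac12$ and $\langle Gy,f\rangle=0$. In particular it holds for $f=e_3-y$. Pseudomonotonicity of $M$ then gives
$$\langle M(e_3),e_3-y\rangle\ge0 .$$
The permitted points $y$ are dense in a ball about $e_3$, so $M(e_3)=0$. Hence $e_3\in\Omega$. This is false, because $e_3\in\operatorname{int}C$ and $A_2(e_3)\ne0$. $\square$

**Theorem 3.9.** *There is an absolute constant $\kappa$ with the following property. If $N\ge2$, $\dim\mathbb H\ge3$ and $C$ contains a ball of radius greater than $\kappa r$, then no merging rule of range $r$ on $C$ is symmetric.*

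*Proof.* Put $m=e_1+e_2+e_3$ and, for $j=1,2,3$,
$$f_j=m-4e_j,\qquad w_j=\langle f_j,e_3\rangle e_2-\langle f_j,e_2\rangle e_3 .$$
The data
$$a=e_3+e_1,\quad a'=e_3-e_1,\quad e=e_1,\quad f=f_j,\quad w=w_j,\quad V=\{e_1,e_2,e_3\}$$
satisfy the hypotheses of Lemma 3.6. Let $\kappa$ be the maximum of $2$ and the three resulting constants. It does not depend on $N$, $\mathbb H$, $C$ or the orthonormal triple.

Suppose that $R$ is symmetric and $\delta(x)>\kappa r$. Take $T\subset I$ with $|T|=\lceil N/2\rceil$, and let $\mathbf a$ equal $a$ on $T$ and $a'$ on $I\setminus T$. Lemma 3.5(a), with $p=x-te_3$ and $\sqrt2\,r<t<\delta(x)$, provides some $u\in\Phi(x,\mathbf a)$. If $\langle u,e_1\rangle<0$, replace $e_1$ by $-e_1$ in all the definitions and replace $T$ by $I\setminus T$. This leaves $\mathbf a$ unchanged. Thus we may assume that
$$\langle u,e_1\rangle\ge0,\qquad|I\setminus T|\ge\lfloor N/2\rfloor\ge N/3 .$$
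By symmetry, the same $u$ occurs when $T$ is replaced by any set of the same size.

Choose three such sets $T_1,T_2,T_3$ whose complements cover $I$. For each $i$, put $b^i=e_j$ for some $j$ with $i\notin T_j$. If $r<t<\delta(x)/\sqrt3$, all points near $x-tm$ lie in $C$ and are below $(x,\mathbf b)$. By Lemma 3.5(a), there is $v\in\Phi(x,\mathbf b)$, and $\langle v,\cdot\rangle$ is nonnegative near $m$. Since $v\ne0$ by (3.5), we get $\langle v,m\rangle>0$.

On the other hand, $\langle b^i,f_j\rangle=1$ for $i\in T_j$. Lemma 3.6 gives $\langle v,f_j\rangle\ge0$ for $j=1,2,3$. Since $f_1+f_2+f_3=-m$, we obtain $\langle v,m\rangle\le0$, a contradiction. $\square$

**Remark 3.10.** Theorem 3.9 is sharp up to the constant. On a ball of radius $\varrho$, formula (1.2) is a symmetric rule of range $2\varrho$. For $N\ge2$ and $\dim\mathbb H\ge3$, no symmetric rule on that ball has range less than $\varrho/\kappa$.

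## 4. EXAMPLES

**Example 4.1.** Let $C=\mathbb R^2_+$ and, following the form of the test problem in [11], let
$$A_1(x)=(2+\sin\|x\|)e_1,\qquad A_2(x)=(2+\cos\|x\|)e_2 .$$
Both mappings are Lipschitz and pseudomonotone, and $\Omega=\{0\}$. Their sum $F$ is not pseudomonotone: for $x=(3\pi/2,0)$ and $y=(0,\pi)$,
$$\langle F(x),y-x\rangle=\pi/2,\qquad\langle F(y),y-x\rangle=-2\pi .$$
Here $Q_{A_i}(x,\rho)=x-\min\{x_i,\rho\}e_i$, so Algorithm 1 returns
$$M(x)=\Big(\min\{x_1,r\},\ \min\Big\{x_2,\sqrt{\max\{r^2-x_1^2,0\}}\Big\}\Big).$$
For $x_1\ge r$ only the first mapping contributes, whereas $M(x)=x$ for $\|x\|\le r$. The behaviour near $x_1=r$, $x_2>0$ shows that the exponent $1/2$ cannot be improved for Algorithm 1.

**Example 4.2.** Theorems 3.7 and 3.9 fail in the plane. The following rule is modelled on voting with single-peaked preferences [3].

Let $C=\mathbb H=\mathbb R^2$, let $r>0$, and for an admissible system put $u_i(x)=x-Q_{A_i}(x,r)$. By Theorem 3.3 with $N=1$, each $u_i$ is pseudomonotone and has zero set $S_i$. Lemma 3.2(b) gives
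$$\langle u_i(x),x-q\rangle\ge\|u_i(x)\|^2\qquad(q\in S_i).\tag{4.1}$$
Fix $p\in\Omega$. By (4.1), the nonzero vectors $u_i(x)$ make acute angles with $x-p$. Let $M(x)$ be the unit vector in the most counterclockwise of their directions, and put $M(x)=0$ if they all vanish. This definition does not involve $p$, is symmetric and has range $r$. The zero set of $M$ is $\Omega$.

To prove pseudomonotonicity, it suffices to give each line a direction $e$ such that the sign of $\langle M(\cdot),e\rangle$ is nondecreasing along it. For a line through $p$, this follows from (4.1) and the convexity of $\Omega$.

Orient any other line counterclockwise about $p$. At a point $x\notin\Omega$ of the line, the sign of $\langle M(x),e\rangle$ is then the largest sign of $\langle u_i(x),e\rangle$ among the nonzero $u_i(x)$. Let $y$ come after $x$. If the sign at $x$ is negative, there is nothing to prove. If it is nonnegative and attained by $u_i(x)\ne0$, then (4.1) shows that $y\notin S_i$. So $u_i(y)\ne0$, and pseudomonotonicity of $u_i$ shows that the sign at $y$ is at least as large. Finally, if $x\in\Omega$, (4.1) gives $\langle M(y),e\rangle\ge0$.

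Thus the plane carries a symmetric merging rule of every positive range. The mappings it produces need not be continuous.

## CONCLUSION

A system of continuous pseudomonotone variational inequalities with a common solution is equivalent to a single continuous pseudomonotone variational inequality, formed from the data within an arbitrarily small distance of each point. For two or more mappings in dimension at least three, on a feasible set with interior, this distance cannot be zero. In the same setting, a symmetric rule must look across a fixed fraction of every ball contained in the feasible set.

The reduction is structural: each evaluation solves $N$ auxiliary problems on small balls, and we claim no computational advantage over [11]. We do not know whether rules of arbitrarily small range can always produce Lipschitz mappings from Lipschitz data.
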